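# Outcome-Predictive Transfer Without Plannability: The Exact Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that describes states by the predicted outcomes of action sequences can carry knowledge from one task to another. Vereecken, Dickens and Russo (2026) give a guarantee for such transfer when both tasks are *plannable*, meaning that one action sequence fixed in advance is optimal. We remove this assumption. For any library of $K$ plans, we construct a policy that sees only outcome predictions and, in every task with nonnegative rewards, earns at least
$$\theta_K=\frac{2\sqrt K-1}{K}$$
times the return of the best fully informed policy that stays within the library. The case $K=1$ gives optimal transfer to plannable tasks. For every square $K$, no policy based on outcome predictions can guarantee more. In particular, the best ratio over all $H$-step tasks with action set $\mathcal A$ is exactly $2|\mathcal A|^{-H/2}-|\mathcal A|^{-H}$ for even $H$, whereas deterministic replanning guarantees at most $|\mathcal A|^{1-H}$. The guarantee tolerates different reward weights and inexact predictions. We also correct the original theorem and show that its exact conclusion cannot extend beyond plannable targets.

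## 1 Introduction

A commuter seldom leaves home with a single itinerary, or with instructions for everything that could happen. She keeps a few routes in mind and discards them as the morning unfolds. At each junction she can estimate how long each route would take if she stuck to it. It is much harder for her to estimate what she would gain by changing her mind later. How well can she do with only the first kind of estimate?

The same question arises for the *Outcome-Predictive State Representations* (OPSRs) of Vereecken, Dickens and Russo (2026). An OPSR describes a state by the expected outcomes of fixed action sequences, in a language shared between tasks. Their main theorem states that this description transfers optimal behavior between two plannable tasks with equal reward weights. It gives no guarantee once the optimal agent has to react to a random event.

This paper determines the guarantee that remains in that case. After fixing notation (Section 2), we find the precise scope of exact transfer and show that it ends at plannable targets (Section 3). We then measure the distance from plannability by the number $K$ of plans that an optimal agent needs. Committing to the best plan secures a $1/K$ fraction of the optimal value. Our main result (Theorem 1) raises this to $(2\sqrt K-1)/K$, independently of the number of states, the number of actions and the discount factor. Theorem 2 shows that this constant cannot be improved. Section 5 discusses earlier work, and Appendix A contains all proofs.

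## 2 General Framework

### 2.1 Markov Decision Processes and Plans

The tasks of a *domain* share a finite action set $\mathcal A$, a discount factor $\gamma\in(0,1)$ and an outcome space $\mathbb R^d$.

**Definition 1 (task).** A task $M$ is an MDP with a countable state set $\mathcal S$, transition probabilities $p(s'\mid s,a)$, bounded expected outcomes $\sigma(s,a)\in\mathbb R^d$ and reward weights $w\in\mathbb R^d$. Its expected reward is $r(s,a)=\sigma(s,a)^\top w$.

Policies may be randomized and may depend on the history. We write $v_\pi$ for the expected discounted return of $\pi$, and $v^*$ for the optimal value.

A *plan* is an infinite action sequence $u=u_0u_1\cdots$. Its expected discounted return from $s$ is $J(s,u)$. This is continuous in $u$ in the product topology, so a best plan exists. We denote its value by $v^\circ(s)$.

**Definition 2 (plannable).** A task is *plannable* if $v^\circ=v^*$.

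This is the definition that Vereecken et al. give in words, and it includes all deterministic tasks. Their displayed definition asks that the value of every policy equal an $n$-step open-loop return, for every $n$. Read literally at $n=1$, it confines $v_\pi(s)$ to a finite set, so by continuity all stationary policies have the same value. We therefore follow the verbal definition.

### 2.2 Outcomes and Abstraction

The notions in this subsection are those of Vereecken et al., except that we let policies have memory.

**Definition 3 (OPSR).** The OPSR $\psi(s)$ assigns to every nonempty finite action string the expected outcome of its last action:
$$\psi(s)(a)=\sigma(s,a),\qquad \psi(s)(ah)=\sum_{s'}p(s'\mid s,a)\,\psi(s')(h).$$
States with equal OPSRs are *outcome equivalent*, whether or not they belong to the same task. A policy is *OPSR-based* if it depends only on the actions taken and the OPSRs seen so far.

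Given the weights, the value of a plan depends only on $x=\psi(s)$:
$$J(s,u)=J(x,u):=\sum_{t\ge0}\gamma^t\,x(u_0\cdots u_t)^\top w. \tag{1}$$
We work with $\psi$, the coarsest outcome equivalent abstraction. An OPSR-based policy can also be run on any finer one.

**Definition 4 (abstract MDP and transfer cover).** Let $M_\alpha$ be a source task and $\Phi_\alpha=\psi(\mathcal S_\alpha)$. For each $x\in\Phi_\alpha$, choose a distribution $\lambda_x$ on the source states with OPSR $x$. The resulting *abstract MDP* $M_\phi$ has states $\Phi_\alpha$, outcomes $\sigma_\phi(x,a)=x(a)$ and transitions
$$p_\phi(x'\mid x,a)=\sum_s\lambda_x(s)\sum_{s':\,\psi(s')=x'}p_\alpha(s'\mid s,a).$$
The *transfer cover* of a target $M_\beta$ is the set of its states with OPSR in $\Phi_\alpha$.

**Proposition 1 (Vereecken et al.).** *In every abstract MDP, the state $x$ has OPSR $x$.*

Thus, at a covered state, the target value of any plan can be computed in the abstract MDP of the source, using the target's weights.

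## 3 Transfer Optimality and Its Limits

In this section all tasks have the same weights. We say that $M_\phi$ *transfers optimally* to $M_\beta$ if, throughout the cover, the optimal values agree and every action optimal in $M_\phi$ is optimal in $M_\beta$. The transfer optimality of Vereecken et al. implies this property. Conversely, if the cover is closed under transitions, this property makes every policy derived from an optimal abstract policy optimal on the cover, with the same value.

Plannability of both tasks is not quite enough.

**Example 1.** Let $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. The source has an absorbing state without reward and the following other states.

- At $e_i$, for $i\in\mathcal A$, action $i$ pays $1$ and the others pay $0$. The episode then ends.
- At $e$, every action pays $1/n$ and ends the episode.
- At $s$, action $1$ pays nothing and leads to a uniformly random $e_i$. Every other action pays $\gamma$ and ends the episode.

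The only outcome is the reward. The target is the same, except that action $1$ at $s$ leads to $e$. Both tasks are plannable, and corresponding states are outcome equivalent. Playing $1$ at $s$ and $i$ at $e_i$ is optimal in the source, which is its own abstract MDP. In the target this policy earns $\gamma/n$, while the optimal value is $\gamma$.

The difficulty is an optimal action that does not begin an optimal plan. Call a task *firmly plannable* if, at every state $s$, each optimal action begins a plan of value $v^*(s)$. Deterministic tasks have this property.

**Proposition 2 (scope of exact transfer).**

1. *An abstract MDP transfers optimally to every plannable target if and only if it is firmly plannable.*
2. *A target receives optimal transfer from the abstract MDP of every deterministic source if and only if it is plannable.*

Part 1 is the corrected form of the original theorem. Part 2 shows that its hypothesis on the target cannot be weakened while keeping its conclusion. For other targets, we must ask what fraction of the optimal value can be transferred.

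## 4 Plans That Transfer

From now on the target's rewards are nonnegative. For other bounded rewards, the results apply after subtracting a lower bound on the reward. The source and target may have different weights.

### 4.1 Libraries of Plans

**Definition 5 (library).** A *library* $\mathcal P$ is a set of $K$ plans. For a finite action string $h$, let $K_h$ be the number of these plans that begin with $h$. A policy *follows* $\mathcal P$ if, after any actions $h$ with $K_h>0$, it only chooses actions $a$ with $K_{ha}>0$. We write $v_{\mathcal P}(s)$ for the supremum of $v_\pi(s)$ over such policies.

These policies see the ground states and may be tailored to the target. They need not decide between two plans until those plans disagree.

**Definition 6 ($K$-plannable).** A task is *$K$-plannable at $s$* if $v_{\mathcal P}(s)=v^*(s)$ for some library $\mathcal P$ of $K$ plans.

A task is plannable exactly when it is $1$-plannable at every state. At the other extreme, suppose no reward is paid after the first $H$ steps from $s$. Then the task is $|\mathcal A|^H$-plannable at $s$, whatever its dynamics. A suitable library is $\mathcal P_H$, which consists of all strings of length $H$, each continued by a fixed action.

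### 4.2 The Credit Policy

Our policy keeps one number, the *credit* $z$, in addition to its past actions. At each step it divides the credit among the available actions, in proportion to the total predicted value of the plans behind them. It then subtracts a threshold from each share and samples from what is left. Write $t_+=\max(t,0)$.

> **Algorithm 1: credit policy for a library $\mathcal P$ of $K$ plans**
>
> Set $h\gets\varnothing$ and $z\gets1$. At each step:
>
> 1. Observe the current OPSR $x$.
> 2. For every $a$ with $K_{ha}>0$, compute
> $$G_a=\sum_{u:\ hau\in\mathcal P}J(x,au),\qquad z_a=z\,\frac{G_a}{\sum_bG_b},\qquad g_a=\Big(\sqrt K\,z_a-\frac{K_{ha}}K\Big)_+ .$$
> 3. Play $a$ with probability proportional to $g_a$.
> 4. Set $h\gets ha$ and $z\gets z_a$.

If all $G_a$ vanish, put $z_a=zK_{ha}/K_h$. If all $g_a$ vanish, play any action with $K_{ha}>0$.

By Proposition 1, the numbers $G_a$ can be taken from any abstract MDP of the source at covered states. Elsewhere they are read from the OPSR using (1). The target's transition probabilities are never used. For $\mathcal P_H$, the numbers $G_a/K_{ha}$ are the action values of playing uniformly at random for the rest of the $H$ steps, so the library need not be enumerated.

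**Theorem 1 (transfer ratio).** *Let $M_\beta$ be any task with nonnegative rewards, let $\mathcal P$ be any library of $K$ plans, and let $\delta$ be the credit policy. At every state $s$ of $M_\beta$,*
$$v_\delta(s)\ \ge\ \theta_K\,v_{\mathcal P}(s),\qquad \theta_K=\frac{2\sqrt K-1}{K}=1-\Big(1-\frac1{\sqrt K}\Big)^2 .$$
*In particular, if $M_\beta$ is $K$-plannable at $s$ with library $\mathcal P$, then $v_\delta(s)\ge\theta_Kv^*(s)$.*

The two extremes of Definition 6 need no knowledge of a suitable library.

**Corollary 1.** *Let the source be arbitrary.*

1. *Suppose the target is plannable and $s$ is covered. Let $\mathcal P$ consist of one best plan at $\psi(s)$ in an abstract MDP of the source, under the target's weights. Then $v_\delta(s)=v^*(s)$.*
2. *Suppose the target pays no reward after the first $H$ steps from $s$, and let $\mathcal P=\mathcal P_H$. Then*
$$v_\delta(s)\ge\big(2|\mathcal A|^{-H/2}-|\mathcal A|^{-H}\big)\,v^*(s).$$

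The threshold in Algorithm 1 is needed for the exact constant. Consider a one-step task with $K>1$ actions that pay $1+\sqrt K,1,\dots,1$. Sampling in proportion to value earns $2$, and the resulting ratio $2/(1+\sqrt K)$ is smaller than $\theta_K$.

### 4.3 Illustration of a Hard Domain

We now place two combination locks in series. Opening the first lock reveals the code of the second. This information is worthless to a fixed plan, so outcome predictions give no hint of how to obtain it.

**Example 2 (two locks).** Let $|\mathcal A|\ge2$ and $L_1,L_2\ge1$. Put $m_i=|\mathcal A|^{L_i}$ and $H=L_1+L_2$. The only outcome is the reward, and states within a lock record the actions entered so far.

- From the root $s$, every action leads to $d_c$, with $c\in\mathcal A^{L_1}$ uniformly random.
- From $d_c$ the agent enters $L_1$ actions. If they spell $c$, the last of them leads to $e_{c'}$, with $c'\in\mathcal A^{L_2}$ uniformly random. Otherwise it leads to $e$.
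- From $e_{c'}$ the agent enters $L_2$ actions. The last pays $1$ if they spell $c'$.
- From $e$ the agent enters $L_2$ actions. The last pays $1/m_2$, whatever they spell.

There are no other rewards, and the episode ends after the second lock.

**Theorem 2 (sharpness).** *The task of Example 2 is $m_1m_2$-plannable at $s$, and episodes from each $d_c$ last $H$ steps.*

1. *Every OPSR-based policy earns at most the fraction $1-(1-1/m_1)(1-1/m_2)$ of the optimal value at $s$, and also at some $d_c$.*
2. *Every deterministic OPSR-based policy earns only the fraction $1/m_2$ of the optimal value at some $d_c$.*

These bounds hold even for policies designed with full knowledge of the target, so no choice of source avoids them. They have three consequences.

- **Theorem 1 is exact for square $K$.** Take $|\mathcal A|=\sqrt K$ and $L_1=L_2=1$. For other $K$, the best ratio lies between $\theta_K$ and $\theta_{\lfloor\sqrt K\rfloor^2}$, which differ by $O(1/K)$.
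- **Part 2 of Corollary 1 is exact for even $H$.** Take $L_1=L_2=H/2$, with any action set.
- **Randomization is necessary.** Take $L_1=1$ and $L_2=H-1$. No deterministic OPSR-based policy guarantees more than $|\mathcal A|^{1-H}$ on $H$-step tasks.

### 4.4 Coarse and Inexact Predictions

In practice, predictions are truncated or learned, and a target state may only resemble a source state.

**Proposition 3 (inexact predictions).** *In the setting of Theorem 1, suppose the agent has estimates satisfying $|\hat J(s,u)-J(s,u)|\le\varepsilon$ for all states $s$ and all suffixes $u$ of library plans. Let $\hat\delta$ run Algorithm 1 with $\hat J+\frac{1+\gamma}{1-\gamma}\varepsilon$ in place of $J$. Then*
$$v_{\hat\delta}(s)\ \ge\ \theta_K\,v_{\mathcal P}(s)-\frac{2(1+\gamma)}{1-\gamma}\,\varepsilon .$$

For example, with rewards in $[0,R]$, OPSRs truncated at horizon $k$ give $\varepsilon=\gamma^kR/(1-\gamma)$.

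### Summary

Exact transfer from every deterministic source requires a plannable target. If the target instead needs a library of $K$ plans, outcome predictions secure the fraction $\theta_K\approx2/\sqrt K$ of the optimal value. The remaining loss comes from the representation, and no better use of it can reduce that loss in the worst case when $K$ is a square.

## 5 Discussion of Related Work

**Outcome and reward prediction.** The closest work is Vereecken et al. (2026), whose framework we use and whose main theorem concerns $K=1$. Lehnert and Littman (2020) study representations that predict expected reward sequences, and Wang et al. (2023) predict the distributions of these sequences. Distributions do not help in Example 2 if the payment $1/m_2$ is replaced by a payment of $1$ with probability $1/m_2$.

**Action sequences and bisimulation.** Givan et al. (2003) observed that agreement under all action sequences does not preserve optimal values; see also Castro et al. (2009). The second lock in Example 2 is this familiar construction, which also appears in Jiang (2024) and in Vereecken et al. Loss bounds based on bisimulation or model reduction (Ferns et al., 2004; Mustakim and Lehnert, 2026) need the abstract transition probabilities to agree approximately. Theorem 1 makes no such assumption.

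**Replanning.** Open-loop feedback control is at least as good as the best plan (Bertsekas, 2005), and generalized policy improvement is at least as good as the best member of a library (Barreto et al., 2017). Against $v_{\mathcal P}$, matching the best plan gives the ratio $1/K$ (see the remark after Lemma 1). We know of no earlier general guarantee of better order. Laidlaw et al. (2024) study tasks in which acting greedily on the random policy's action values is optimal. Part 2 of Theorem 2 limits such greedy rules, with fixed tie-breaking, in general tasks. Bounding the number of contingencies, as Definition 6 does, is an established idea in planning (Meuleau and Smith, 2003).

**Proportional updates.** Without its threshold, Algorithm 1 is one step of reward-weighted regression from a uniformly random plan (Dayan and Hinton, 1997; Ghosh et al., 2020). Štrupl et al. (2022) and Brun and Sun (2026) analyze the convergence of repeated steps. Later steps need the values of reactive policies, which OPSRs do not determine. The change of measure in Lemma 1 is a form of Doob's $h$-transform. The expression $(2\sqrt K-1)/K$ also occurs as the efficiency of proportional fairness (Bertsimas et al., 2011), in a different problem whose solution we do not use.

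## 6 Conclusion and Future Work

We have replaced the plannability assumption by a guarantee for every task with nonnegative rewards. It gives optimal transfer when one plan suffices, and it is the best possible guarantee for every square number of plans.

Two questions remain open. The first is the exact ratio for other $K$, which we know only to within $O(1/K)$. The second is whether the credit can be dispensed with, so that a policy without memory attains the same ratio on $H$-step tasks.

## Appendix A: Proofs

### A.1 Abstract MDPs and Exact Transfer

**Proof of Proposition 1.** Let $\psi_\phi$ denote the OPSR in $M_\phi$. We show $\psi_\phi(x)(h)=x(h)$ by induction on the length of $h$. Length one is the definition of $\sigma_\phi$. For the inductive step,
$$\psi_\phi(x)(ah)=\sum_{x'}p_\phi(x'\mid x,a)\,x'(h)=\sum_s\lambda_x(s)\sum_{s'}p_\alpha(s'\mid s,a)\,\psi(s')(h)=x(ah).\qquad\square$$

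**Proof of Proposition 2.** Every task $M$ has a deterministic *twin*. Its states are the pairs $(s,h)$, with $h$ a finite action string. Action $a$ moves $(s,h)$ to $(s,ha)$ and has outcome $\psi(s)(ha)$. The state $(s,\varnothing)$ is outcome equivalent to $s$.

*Part 1.* Let $M_\phi$ be firmly plannable and $M_\beta$ plannable. Let $s$ be covered and $x=\psi(s)$. By Proposition 1 and (1), every plan has the same value at $x$ as at $s$. Hence
$$v^*_\phi(x)=v^\circ_\phi(x)=v^\circ_\beta(s)=v^*_\beta(s).$$
An action optimal at $x$ begins a plan of this value, so it is optimal at $s$.

Conversely, suppose $M_\phi$ transfers optimally to its own twin, which is plannable. An action optimal at $x$ is then optimal at $(x,\varnothing)$, where the optimal value is $v_\phi^*(x)$. As the twin is deterministic, the action begins a plan of this value. That plan has the same value at $x$.

*Part 2.* In a deterministic source, the successor of $s$ under $a$ has OPSR $h\mapsto\psi(s)(ah)$, which depends only on $\psi(s)$ and $a$. The abstract MDP is therefore deterministic, and Part 1 shows that it transfers optimally to every plannable target.

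Conversely, take the twin of $M_\beta$ as the source. Every target state $s$ is covered. The abstract MDP is deterministic, so its optimal value at $\psi(s)$ is $v^\circ_\beta(s)$. Optimal transfer gives $v^*_\beta=v^\circ_\beta$. $\square$

### A.2 The Transfer Ratio

For use in Proposition 3, we let the bounded reward $r(h,s,a)\ge0$ depend on the past actions $h$. Only strings with $K_h>0$ and actions with $K_{ha}>0$ occur below. Let $G$ be bounded and nonnegative, and suppose that
$$G(h,s)=\sum_aG(h,s,a),\qquad G(h,s,a)=K_{ha}\,r(h,s,a)+\gamma\sum_{s'}p(s'\mid s,a)\,G(ha,s'). \tag{2}$$
In Theorem 1 we take $G(h,s,a)=\sum_{u:\,hau\in\mathcal P}J(s,au)$. Then (2) follows by summing the Bellman equations of the individual plans. In all cases, $\delta$ denotes Algorithm 1 run with $G_a=G(h,s,a)$.

Choose $T$ so that the plans have distinct prefixes of length $T$. If $|h|=T$, then iterating (2) shows that $G(h,s)$ is the value of the one remaining plan.

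Fix a start state $s_0$ and put $G_0=G(\varnothing,s_0)$. If $G_0=0$, then (2) shows that every policy following $\mathcal P$ has value zero, and there is nothing to prove. Assume $G_0>0$.

**The comparison tree.** We build one finite random tree on which all policies can be compared. Its nodes are action strings. Each node has a credit and is either *stopped* or *live*, and a live node carries a state. The root $\varnothing$ is live, with state $s_0$ and credit $1$.

Let $h$ be a live node with $|h|<T$, state $s$ and credit $z_h$. For every $a$ with $K_{ha}>0$, it has a child $ha$ with credit
$$z_{ha}=z_h\,\frac{G(h,s,a)}{G(h,s)}.$$
Independently of the other children, this child is

- stopped, with probability $K_{ha}\,r(h,s,a)/G(h,s,a)$;
- live with state $s'$, with probability $\gamma\,p(s'\mid s,a)\,G(ha,s')/G(h,s,a)$.

These probabilities sum to one by (2). If $G(h,s,a)=0$, the child is stopped and has credit zero. Every live node has $G(h,s)>0$, so the construction is well defined. The credits along a path are those that Algorithm 1 computes on the corresponding history.

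Let $\mathcal L$ be the set of leaves, that is, the stopped nodes and the live nodes of depth $T$. For a policy $\mu$ following $\mathcal P$, let $P^\mu_h$ be the product of its action probabilities along the path to $h$, given the states on that path. In every realization of the tree,
$$\sum_{h\in\mathcal L}K_h=K,\qquad\sum_{h\in\mathcal L}z_h=1,\qquad\sum_{h\in\mathcal L}P^\mu_h=1. \tag{3}$$
The distribution of the tree does not depend on $\mu$.

**Lemma 1.** *For every policy $\mu$ following $\mathcal P$,*
$$v_\mu(s_0)=G_0\,\mathbb E\Big[\sum_{h\in\mathcal L}P^\mu_h\,\frac{z_h}{K_h}\Big]. \tag{4}$$

*Proof.* Fix a history $\tau=(s_0,a_0,\dots,s_t)$ with $t\le T$ and action string $h$. Let $p(\tau)$ be the product of its transition probabilities, $\mu(\tau)$ the product of its action probabilities, and $z(\tau)$ its credit. Let $\rho(\tau)$ be the probability that $h$ is a live node whose path carries the states of $\tau$. Then
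$$G_0\,\rho(\tau)\,z(\tau)=\gamma^t\,p(\tau)\,G(h,s_t). \tag{5}$$
If $\rho(\tau)>0$, this holds because the products defining $\rho$ and $z$ telescope. If the right side is positive, then (2), read backwards along $\tau$, shows that every factor of $\rho(\tau)$ is positive. So (5) also holds when $\rho(\tau)=0$.

Let $t<T$ and write $r=r(h,s_t,a)$. The event that $ha$ is a stopped leaf below $\tau$ contributes the following to the right side of (4):
$$G_0\,\rho(\tau)\cdot\frac{K_{ha}\,r}{G(h,s_t,a)}\cdot\mu(\tau)\mu(a\mid\tau)\cdot\frac{z(\tau)\,G(h,s_t,a)}{G(h,s_t)\,K_{ha}}=\gamma^tp(\tau)\,\mu(\tau)\mu(a\mid\tau)\,r .$$
If $\rho(\tau)=0$ or $G(h,s_t,a)=0$, the contribution is zero. The last expression is then zero too, by (5) and $0\le r\le G(h,s_t,a)\le G(h,s_t)$. Summing over $\tau$ and $a$, the stopped leaves contribute exactly the expected discounted reward of $\mu$ in its first $T$ steps.

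If $t=T$, then $K_h=1$, and by (5) the live leaf contributes $\gamma^Tp(\tau)\mu(\tau)G(h,s_T)$. These terms sum to the expected discounted reward of $\mu$ from time $T$ onwards. $\square$

*Remark.* By (3) and (4), $v_{\mathcal P}(s_0)\le G_0=\sum_{u\in\mathcal P}J(s_0,u)$ in the setting of Theorem 1. This gives the ratio $1/K$ for the best plan.

**Lemma 2.** *Let $m>1$. Let $q_i\ge1/m^2$, $y_i\ge0$ and $P_i\ge0$ be finite families with*
$$\sum_iq_i=\sum_iq_iy_i=\sum_iP_i=1,\qquad P_i\le q_i\,\frac{(my_i-1)_+}{m-1}.$$
*Then $\sum_iP_iy_i\ge\frac{2m-1}{m^2}\max_iy_i$.*

*Proof.* Let $y=y_j$ be the maximum. Since $\sum_iq_iy_i=\sum_i q_i=1$ and $q_j\ge1/m^2$, we have $1\le y\le m^2$.

For $0\le t\le y$, the inequality $mt^2+y\ge2t\sqrt{my}$ gives
$$(mt-1)(y-t)=t(my+1)-(mt^2+y)\le t\,(\sqrt{my}-1)^2 .$$
The right side is nonnegative, so the same bound holds for $(mt-1)_+(y-t)$. Moreover,
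$$\sum_{i\ne j}q_iy_i=1-q_jy\le1-y/m^2.$$
Therefore
$$\begin{aligned}
y-\sum_iP_iy_i&=\sum_{i\ne j}P_i\,(y-y_i)\le\frac{(\sqrt{my}-1)^2}{m-1}\sum_{i\ne j}q_iy_i\\
&\le\frac{y}{m^2(m-1)}\,(m^2-y)\big(\sqrt m-y^{-1/2}\big)^2 .
\end{aligned} \tag{6}$$
Apply Hölder's inequality, with weights $1/3$ and $2/3$, to the nonnegative pairs $(m^2-y,\ y)$ and $(\sqrt m-y^{-1/2},\ y^{-1/2})$. It gives
$$(m^2-y)^{1/3}\big(\sqrt m-y^{-1/2}\big)^{2/3}+1\le(m^2)^{1/3}(\sqrt m)^{2/3}=m .$$
Hence $(m^2-y)(\sqrt m-y^{-1/2})^2\le(m-1)^3$. By (6),
$$y-\sum_iP_iy_i\le y\,\frac{(m-1)^2}{m^2},$$
which is the claim. $\square$

**Proof of Theorem 1.** If $K=1$, all policies following $\mathcal P$ execute the same plan, and $\theta_1=1$. Let $K>1$ and $m=\sqrt K$.

Fix a realization of the comparison tree. For each node put
$$q_h=K_h/K,\qquad y_h=z_h/q_h,\qquad g_h=(mz_h-q_h)_+ .$$
We claim that $P^\delta_h\le g_h/(m-1)$ at every node. At the root both sides equal $1$. Suppose the claim holds at an internal node $h$. Both $z_h$ and $q_h$ are sums of their values at the children, and the positive part is subadditive. Thus $g_h\le\sum_bg_{hb}$. If this sum is zero, then $P^\delta_h=0$ and the claim holds for the children. Otherwise,
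$$P^\delta_{ha}=P^\delta_h\,\frac{g_{ha}}{\sum_bg_{hb}}\le\frac{g_{ha}}{m-1}.$$

Since $g_h=q_h(my_h-1)_+$, the claim and (3) show that the leaves satisfy the hypotheses of Lemma 2. For every policy $\mu$ following $\mathcal P$, we obtain
$$\sum_{h\in\mathcal L}P^\delta_hy_h\ \ge\ \theta_K\max_{h\in\mathcal L}y_h\ \ge\ \theta_K\sum_{h\in\mathcal L}P^\mu_hy_h .$$
Multiply by $G_0/K$ and take expectations. Lemma 1 gives $v_\delta(s_0)\ge\theta_Kv_\mu(s_0)$. Taking the supremum over $\mu$ completes the proof. $\square$

**Proof of Corollary 1.** In Part 1, Proposition 1 and (1) show that the chosen plan is also a best plan at $s$. Plannability gives $v_{\mathcal P}(s)=v^*(s)$, and $\theta_1=1$. In Part 2, the library does not restrict the first $H$ actions. Hence $v_{\mathcal P_H}(s)=v^*(s)$, and Theorem 1 applies with $K=|\mathcal A|^H$. $\square$

### A.3 Sharpness

**Proof of Theorem 2.** Entering $c$ and then $c'$ is optimal, so $v^*(d_c)=\gamma^{H-1}$ and $v^*(s)=\gamma^H$. From $s$, this policy follows the library of $m_1m_2$ plans consisting of a fixed action, an arbitrary string of length $H$, and a fixed continuation.

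Consider a state in the first lock at which $\ell<L_1$ actions have been entered, and fix any plan from that state. If the plan completes the code $c$, it then matches the uniformly random $c'$ with probability $1/m_2$. If it does not complete $c$, it receives $1/m_2$ with certainty. In both cases its expected outcome is $1/m_2$ at its $(H-\ell)$-th action and zero at every other action. The OPSR of this state therefore depends only on $\ell$.

It follows that the string entered in the first lock by an OPSR-based policy has a distribution that does not depend on $c$. From $s$, the string equals $c$ with probability $1/m_1$. Among the start states $d_c$, there is one from which it equals $c$ with probability at most $1/m_1$.

The final payment is at most $1$ after a correct string and is exactly $1/m_2$ otherwise. From these start states, its expectation is thus at most
$$\frac1{m_1}+\Big(1-\frac1{m_1}\Big)\frac1{m_2}=1-\Big(1-\frac1{m_1}\Big)\Big(1-\frac1{m_2}\Big).$$
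All payments occur at the same time step, so this proves Part 1.

A deterministic OPSR-based policy enters the same string from every $d_c$. Since $m_1\ge2$, this string is wrong for some $c$, and the payment is then $1/m_2$. This proves Part 2. $\square$

### A.4 Inexact Predictions

**Proof of Proposition 3.** Put $\eta=(1+\gamma)\varepsilon/(1-\gamma)$, and define
$$\tilde G(h,s,a)=\sum_{u:\,hau\in\mathcal P}\big(\hat J(s,au)+\eta\big),\qquad\tilde G(h,s)=\sum_a\tilde G(h,s,a).$$
These functions are bounded. They are nonnegative because $J\ge0$ and $\eta\ge\varepsilon$. Define a modified reward by
$$\tilde r(h,s,a)=\frac1{K_{ha}}\Big(\tilde G(h,s,a)-\gamma\sum_{s'}p(s'\mid s,a)\,\tilde G(ha,s')\Big).$$
Each of $\tilde G(h,s,a)$ and $\tilde G(ha,s')$ is a sum of $K_{ha}$ terms. Comparison with (2) gives
$$\big|\tilde r(h,s,a)-r(s,a)-(1-\gamma)\eta\big|\le(1+\gamma)\varepsilon,$$
that is,
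$$r\le\tilde r\le r+2(1+\gamma)\varepsilon .$$

By construction, $\tilde G$ and $\tilde r$ satisfy (2), and $\hat\delta$ is the credit policy for $\tilde G$. Write $\tilde v$ for values under $\tilde r$. The argument of Section A.2 gives, for every $\mu$ following $\mathcal P$,
$$v_{\hat\delta}(s)+\frac{2(1+\gamma)\varepsilon}{1-\gamma}\ \ge\ \tilde v_{\hat\delta}(s)\ \ge\ \theta_K\,\tilde v_\mu(s)\ \ge\ \theta_K\,v_\mu(s).$$
Taking the supremum over $\mu$ completes the proof. $\square$
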